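\documentclass{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{open}{Open Problems}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dom}{\Rightarrow}
\newcommand{\lk}{\vartriangleright}
\DeclareMathOperator{\Mex}{Mex}
\DeclareMathOperator{\Row}{Row}
\DeclareMathOperator{\Col}{Col}

\title[Oriented coloring games on paths]{Oriented coloring games on paths with colored ends: aperiodicity, hardness and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the impartial game \textsc{Oriented $k$-coloring} of Beaulieu, Burke and Duch\^ene, two players take turns extending a partial oriented coloring of a digraph. Once the orientation of the colors is fixed as a tournament, each move on a directed path simply cuts it in two. For two colors, those authors asked whether the resulting Grundy sequence is periodic, has a last zero, and can be computed in polynomial time. We settle these questions for general tournaments, on directed paths whose two ends are colored. Every unary conjunctive language is encoded by such a sequence, with values at most $5$. Hence, for every sufficiently large $k$, \textsc{Oriented $k$-coloring} on partially colored directed paths has aperiodic outcomes, and it is EXPTIME-complete when the length is written in binary. When the tournament is part of the input, periodicity and the existence of a last zero are undecidable. The cases of two colors and of entirely uncolored paths remain open.
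\end{abstract}

\maketitle

\section{Introduction and Background}

In an impartial coloring game, two players take turns painting one vertex of a graph under a common constraint, and a player with no legal move loses. Harary and Tuza \cite{HT} studied such games for proper colorings. Beaulieu, Burke and Duch\^ene \cite{BBD} introduced several other rulesets, among them \textsc{Oriented $k$-coloring}, which is based on oriented colorings of digraphs \cite{Sop}. In that game the two ends of an arc may not receive the same color, and once some arc goes from color $u$ to color $v$, no arc may go from $v$ to $u$. When all pairs of colors have been oriented, by earlier moves or before play begins, the game becomes the following.

\begin{definition}
Let $T$ be a tournament whose vertices are the colors. \textsc{$T$-coloring} is the impartial ruleset in which a move paints one uncolored vertex of a digraph, subject to one condition: if the tail of an arc has color $u$ and its head has color $v$, then $u\to v$ in $T$. We write $\G_T(u,v;n)$ for the Grundy value of the directed path made of a vertex painted $u$, then $n$ uncolored vertices, then a vertex painted $v$.
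\end{definition}

With two colors this is \textsc{Oriented Blue-Red-coloring}. For that game, the Grundy sequence of uncolored paths is a shift of the sequence of paths with both ends colored \cite{BBD}. Beaulieu, Burke and Duch\^ene computed ten million of its terms. They asked whether the sequence is periodic, whether the last zero they found is the last one, and whether it can be computed in polynomial time, that is, in time polynomial in $\log n$. They also asked what happens when the orientation is not fixed in advance.

We show that with enough colors these sequences can carry out arbitrary computations. Conjunctive sets are defined in Section~\ref{basics}.

\begin{theorem}\label{main}
Let $S$ be a conjunctive set of positive integers. There is a positive multiple $p$ of $4$ such that, for every sufficiently large $k$, there are a strongly connected tournament $T$ on $k$ colors and colors $u,v$ with
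\[
\G_T(u,v;n)=\begin{cases}5&\text{if } n=ps\text{ for some } s\in S,\\ n\bmod 4&\text{for all other } n\ge1.\end{cases}
\]
Moreover, $\G_T(u',v';n)\le 10$ for all colors $u',v'$ and all $n\geq 1$. Such $p,T,u,v$ can be computed from a system of equations defining $S$.
\end{theorem}

For a word $w$ of colors and a color $v$, let $W(w,v;n)$ be the directed path whose first vertices are painted according to $w$, followed by $n$ uncolored vertices and one vertex painted $v$.

\begin{corollary}\label{hard}
For every sufficiently large $k$, the following hold in \textsc{Oriented $k$-coloring}.
\begin{enumerate}
\item There are $w,v$ such that the Grundy values of $W(w,v;n)$ are at most $5$, but its outcome is not ultimately periodic in $n$.
\item There are $w,v$ such that deciding the outcome of $W(w,v;n)$, given $n$ in binary, is $\mathrm{EXPTIME}$-complete. In particular, no algorithm does so in time polynomial in $\log n$.
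\end{enumerate}
\end{corollary}

\begin{corollary}\label{undec}
Given a tournament $T$ and colors $u,v$, it is undecidable whether the sequence $\G_T(u,v;n)$ is ultimately periodic. It is also undecidable whether it has finitely many zeros.
\end{corollary}

Earlier hardness results for coloring games \cite{BBD,BH,BHHH} encode a problem in the graph. Here the graph is a path and only its length varies. Computation has also been embedded in heap games by Fink \cite{Fink}, Larsson \cite{Lar}, and Larsson and W\"astlund \cite{LW}, and in rewrite games by Duch\^ene, Marsault, Parreau and Rigo \cite{DMPR}. Those constructions design the moves for the purpose. In our setting the moves cannot be designed: any color may be played on any vertex with no colored neighbor, so every pair of end colors has to be controlled at every length. Our games resemble octal games \cite{GS}, but we prove nothing about the latter.

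We borrow two ideas. The first is that sums, unions and intersections of sets of integers can simulate machines, which is due to Je\.z and Okhotin \cite{Jez,JO1,JO2}. The second is the distinction between common and rare Grundy values \cite{Win}. In our tournaments, the Grundy values follow a pattern of period $4$, with some exceptions. The nim-sum of two exceptional values may equal the value that the pattern predicts for a longer path, which then becomes exceptional too. This is how lengths are added.

Section~\ref{blocks} defines a family of tournaments, and Section~\ref{marks} analyzes their Grundy functions. Section~\ref{circuits} turns conjunctive sets into circuits, and Section~\ref{simulation} turns circuits into tournaments. The results above are proved in Section~\ref{consequences}.

\subsection{Grundy Values and Conjunctive Sets}\label{basics}

The Grundy value of a position is the least nonnegative integer ($\Mex$) that is not the value of one of its options. It is $0$ exactly for the $\PP$-positions, which the second player wins; the others are $\N$-positions. The value of a sum of games is the nim-sum $\oplus$ of their values \cite{Win}.

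A \emph{piece} $(u,v,\ell)$ is a directed path with $\ell$ arcs whose ends are painted $u$ and $v$ and whose other vertices are uncolored. We call $\ell$ its \emph{length} and write $g_\ell(u,v)$ for its value, so that $\G_T(u,v;n)=g_{n+1}(u,v)$. A piece of length $1$ exists only if $u\to v$, and has value $0$. We have
\begin{equation}\label{rec}
g_\ell(u,v)=\Mex\{g_i(u,w)\oplus g_j(w,v) : i+j=\ell\},
\end{equation}
over all colors $w$ and all $i,j\ge1$ for which both pieces exist.

Consider a finite system of equations $S_i=\varphi_i$ over sets of positive integers. Each $\varphi_i$ is a union of terms, and each term is either $\{1\}$ or an intersection of one or more sums $S_j+S_h=\{s+t:s\in S_j,\ t\in S_h\}$. By induction on the integers, the system has a unique solution. Its components are called \emph{conjunctive sets}. By Okhotin's binary normal form \cite{Okh}, these are the sets of lengths of nonempty words generated by conjunctive grammars over one letter, and they are effectively closed under sum and intersection. We use three known facts.
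\begin{itemize}
\item[(F1)] The set $\{4^i:i\ge0\}$ is conjunctive \cite{Jez}.
\item[(F2)] Emptiness of a conjunctive set, given by its system, is undecidable \cite{JO1}.
\item[(F3)] There is a conjunctive set whose membership problem, for integers written in binary, is EXPTIME-complete \cite{JO2}.
\end{itemize}

\section{Blocks of Colors}\label{blocks}

For sets of colors, $A\dom B$ means that all arcs between them go from $A$ to $B$; we say that $A$ \emph{dominates} $B$. A \emph{base} is a tournament with more than one vertex in which every ordered pair of distinct vertices is joined by a directed path of length two. Bases of every order $r\geq30$ exist, since a random tournament fails with probability at most $r^2(3/4)^{r-2}<1$.

\begin{definition}
There are three kinds of \emph{blocks}.
\begin{itemize}
\item A \emph{standard block} $A$ consists of a base $A^-$ and two colors $a,a^+$, with $a^+\to a$ and $\{a,a^+\}\dom A^-$.
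\item A \emph{short block} $A$ consists of a base $A^-$ and one color $a^+$ dominating it.
\item A \emph{generator} $X$ consists of colors $x_0,\dots,x_4$ and a set $X^\circ$, which is either a base (then $X$ is \emph{thick}) or empty (then $X$ is \emph{thin}). Put $X^-=X^\circ\cup\{x_0\}$. The arcs are $\{x_1,\dots,x_4\}\dom X^-$, $X^\circ\dom\{x_0\}$, and
\[
x_1\to x_2\to x_3\to x_4\to x_1,\qquad x_2\to x_4,\qquad x_3\to x_1.
\]
\end{itemize}
\end{definition}

\begin{definition}\label{blocktour}
A \emph{block tournament} is a disjoint union of blocks in which any two blocks are joined in one of three ways.
\begin{itemize}
\item One dominates the other.
\item They form a \emph{link} $A\lk B$, where $A$ is not a generator and $B$ is not short. Then $a^+$ dominates $B^-$, and all other arcs go from $B$ to $A$.
\item A generator $X$ is \emph{coupled} to a short block $Y$ with a distinguished color $y\in Y^-$. Then $X\dom Y^-\setminus\{y\}$ and $x_4\to y$, and all other arcs go from $Y$ to $X$.
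\end{itemize}
Every standard block must have an outgoing link. Every generator is coupled to exactly one short block, and no two to the same one. Finally, some short blocks with no link or coupling are called \emph{idle}, and for all distinct blocks $A,B$ there must be an idle block $Z$ with $A\dom Z\dom B$.
\end{definition}

The last condition can always be met by adding $s$ idle blocks, with all their dominations chosen at random. If there were $b$ blocks, this fails with probability at most $(b+s)^2(3/4)^{s-2}$, which is less than $1$ for large $s$.

For a standard or short block, put $\Row(A)=A\setminus\{a^+\}$. For a standard block or a generator, put $\Col(B)=B\setminus B^-$. For a coupled short block, put $\Col(Y)=\{y\}$.

Write $u\preceq v$ if there is no color $w$ with $u\to w\to v$. This says that a single vertex between $u$ and $v$ can never be painted. The relation is reflexive but need not be transitive.

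\begin{prop}\label{dead}
In a block tournament, the relations $u\preceq v$ with $u\ne v$ are exactly the following.
\begin{itemize}
\item In a standard block: $a\preceq a^+$, and $u\preceq a$ and $u\preceq a^+$ for $u\in A^-$.
\item In a short block: $u\preceq a^+$ for $u\in A^-$.
\item In a generator: $x_0\preceq v$ for all $v\in X$; $u\preceq x_i$ for $u\in X^\circ$ and $i\ge1$; and $x_i\preceq x_{i+1}$ for $i=1,2,3$.
\end{itemize}
\end{prop}

\begin{proof}
For each listed pair, every out-neighbor of $u$ outside the block is an out-neighbor of $v$, and the block itself contains no path $u\to w\to v$.

We now join every other pair by a path of length two. Colors in different blocks are joined through an idle block. Two colors of a base are joined inside it. A color dominating a base reaches each color of that base through another one, and likewise each color of $X^\circ$ reaches $x_0$. In a standard block, $a^+$ reaches $a$ through $B^-$, where $A\lk B$. Each $x_i$ with $i\ge1$ reaches $X^-$ through another $x_j$, and $x_4\to y\to x_i$ for $i=1,2,3$. The last six pairs are covered by $x_1\to x_2\to x_3,x_4$, by $x_2\to x_3\to x_4,x_1$, by $x_3\to x_4\to x_1$ and by $x_3\to x_1\to x_2$.
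\end{proof}

\section{Regular Values and Marks}\label{marks}

Fix a block tournament. Let $\beta(\ell)=(\ell-1)\bmod 4$. The \emph{deviation} of a piece of length $\ell$, or of one of its options, is its value $\oplus\,\beta(\ell)$. If an option consists of pieces with lengths $i,j$ and deviations $d,d'$, then a check modulo $4$ shows that its deviation is
\begin{equation}\label{dev}
d\oplus d'\oplus 1\quad\text{if $i$ and $j$ are both odd},\qquad d\oplus d'\oplus3\quad\text{otherwise}.
\end{equation}
We say that a deviation is \emph{excluded} for a piece if some option has that deviation.

A piece $(u,v,\ell)$ is \emph{on} the pair of blocks $(A,B)$ if $u\in A$ and $v\in B$. This pair is \emph{backward} if $B\dom A$, and \emph{forward} in all other cases. Thus $(A,A)$ is forward, and linked or coupled blocks are forward in both orders.

\begin{definition}
A piece is
\begin{itemize}
\item \emph{regular} if it has the \emph{regular deviation}, which is $2$ for odd lengths on backward pairs and $0$ otherwise;
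\item \emph{dead} if it has length $2$ and $u\preceq v$, so that its value is $0$ and its deviation is $1$;
\item \emph{late} if it has odd length and deviation $2$ and is on a forward pair;
\item a \emph{mark} if its value is at least $4$.
\end{itemize}
A mark of deviation $d\in\{4,5,6,7\}$ has \emph{type} $d_o$ or $d_e$, according as its length is odd or even. A piece is \emph{hit} if it has an option that consists of two marks and has the regular deviation of the piece.
\end{definition}

A mark is \emph{in line} with $(u,v,\ell)$ if it is shorter and starts with $u$ or ends with $v$. The other piece of the corresponding option is its \emph{remainder}. By \eqref{dev}, a mark in line excludes the following deviation.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
Remainder & even, regular & odd, deviation $0$ & odd, deviation $2$ & dead\\\hline
Mark $d_o$ & $d\oplus3$ & $d\oplus1$ & $d\oplus3$ & $d\oplus2$\\\hline
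Mark $d_e$ & $d\oplus3$ & $d\oplus3$ & $d\oplus1$ & $d\oplus2$\\\hline
\end{tabular}
\end{center}
If $0,1,2,3$ are all excluded, the piece takes the first deviation that is not excluded in the following list, when there is one:
\begin{equation}\label{order}
\begin{array}{c|cccc}
\ell\bmod4&1&2&3&0\\\hline
\text{order}&4,5,6,7&5,4,7,6&6,7,4,5&7,6,5,4.
\end{array}
\end{equation}

\begin{table}[ht]
\begin{tabular}{|l|c|c|c|c|}\hline
End colors & $\ell=3$ & $\ell=5$ & $\ell=7$ & $\ell=9$\\\hline
$\Row(A)\times\Col(B)$, for $A\lk B$ & late & $4_o$ & &\\\hline
$(x_2,y)$ & late & $4_o$ & &\\
$(x_2,y^+)$ & & $4_o$ & &\\
$(x_1,y)$ & late & late & late & $5_o$\\
$(x_0,y)$ and $(x_1,y^+)$ & & $4_o$ & $7_o$ & $4_o$\\
$(x,y)$, for $x\in X^\circ$ & & $4_o$ & $4_o$ & $5_o$\\\hline
\end{tabular}
\medskip
\caption{The late pieces and marks created by a link and by a coupling $(X,Y)$. Here $y^+$ is the color of $Y$ outside its base. Blank entries are regular.}\label{short}
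\end{table}

The marks in the first line of Table~\ref{short} are called \emph{link marks}.

\begin{prop}\label{background}
Let $L\ge10$. Suppose that no mark of length in $[10,L)$ is on a pair $(A,A)$, or on a pair $(X,Y)$ with $X$ a generator and $Y$ short. Then:
\begin{enumerate}
\item a piece of length at most $9$ is regular, unless it is dead or is listed in Table~\ref{short};
\item a piece of length in $[10,L]$ is a mark if it is hit, and is regular otherwise.
\end{enumerate}
\end{prop}

\begin{proof}
Consider a piece $(u,v,\ell)$ on $(A,B)$ and use induction on $\ell$. The cases $\ell\le2$ are immediate.

\emph{Length $3$.} An idle color gives an option of value $1$. There is an option of value $0$ exactly when
\[
u\to w\preceq v\quad\text{or}\quad u\preceq w\to v\quad\text{for some } w.
\]
The deviation is $0$ if this condition holds and $2$ if it fails. It holds when $A\dom B$ and fails when $B\dom A$. It holds within a standard or short block: take $w=a^+$ if $u,v\in A^-$, and a suitable $w\in A^-$ otherwise. It holds within a generator: take $w=x_0$ if $u\neq x_0$, and an in-neighbor of $v$ in the block otherwise.

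For a link $A\lk B$, the condition holds on $(A,B)$ exactly when $u=a^+$ or $v\in B^-$. It always holds on $(B,A)$, because $B\dom A^-$. For a coupling, it fails on $(X,Y)$ only at $(x_1,y)$ and $(x_2,y)$. It always holds on $(Y,X)$, because $y^+$ dominates $X$.

\emph{Length $4$.} No option has value $3$, so we need options of values $0,1,2$. An idle color from another block, played in the middle, gives $0$. A color $w$ in the middle gives $1$ if exactly one of $u\preceq w$ and $w\preceq v$ holds. For $A\ne B$ take $w=u$. For $A=B$, if there were no such $w$, then $v=a^+$ in a standard or short block, and $u=x_0$ in a generator. This would force $u\preceq w\preceq v$ for all $w$ in the block, contrary to Proposition~\ref{dead}. To obtain $2$ when $A\ne B$, play next to $u$ a color of an idle block $Z$ with $A\dom Z\dom B$. When $A=B$, play a color of $A$ next to $u$ or next to $v$; one such move is always legal.

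\emph{Length $\ell\ge5$.} A hit piece has a shorter mark with the same first color, and one with the same last color. By induction and Table~\ref{short}, no shorter mark or late piece starts with a color $a^+$, $x_3$ or $x_4$. None ends in a set $B^-$, except at a distinguished color $y$. None has an idle end, and none has both ends in one block.

Deviations $1$ and $3$ are always excluded. Indeed, play a color of an idle block $Z\neq A,B$ at distance two from $v$. For odd $\ell$, the choices $A\dom Z$ and $Z\dom A$ give $3$ and $1$. For even $\ell$ this move gives $3$, and the last move described for length $4$ gives $1$.

Let $r\in\{0,2\}$ be the regular deviation. By \eqref{dev}, an option of deviation $0$ or $2$ has one of three forms:
\begin{itemize}
\item a dead piece and a regular piece, which gives $r\oplus2$;
\item a dead piece and a late piece, which gives $r$;
\item two marks, which requires $\ell\ge10$.
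\end{itemize}
We look for an option of the first form. If $A$ is not a generator, cut off the dead piece $(u,a^+,2)$. If $v$ is not distinguished, cut off $(w,v,2)$, where $w\preceq v$ and $w\in B^-$ is not distinguished. In the remaining case $A$ is a generator and $v=y$. Cut off a dead piece $(u,x_3,2)$ or $(u,x_4,2)$ if $u\ne x_1$, and $(x_1,x_2,2)$ if $u=x_1$. By the hypothesis, the other piece is regular, except for the pieces $(x_1,y,5)$ and $(x_1,y,7)$ of a coupling. These two have an option of the second form and none of the first, so they are late.

Every other piece is therefore a mark if $r$ is excluded, and is regular otherwise. There are no late pieces longer than $7$, so this proves (2). For $\ell\le9$, the options of the second form put the marks exactly where Table~\ref{short} has them. It remains to find their types from \eqref{order}.

At length $5$ there is no mark in line, so the type is $4_o$. At length $7$, deviation $6$ is excluded by the mark of length $5$ with the same ends, and $4$ is not excluded. Deviation $7$ is excluded exactly when a mark in line has a remainder that is not dead. This does not happen for $(x_0,y)$ or $(x_1,y^+)$. It happens for $(x,y)$ with $x\in X^\circ$, since $x\not\preceq x_0$.

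At length $9$, only a mark of type $7_o$ can exclude $4$ or $5$. It excludes $5$ if its remainder is dead and $4$ otherwise. For $(x_0,y)$ and $(x_1,y^+)$ the only such remainder is dead. For $(x_1,y)$ and $(x,y)$ there are such remainders, and none is dead. This gives the last column.
\end{proof}

A \emph{waste mark} is a piece of even length and value $8$ or $10$. In the tournaments we build, every mark will be waste or have one of the types
\[
4_o,\quad 5_o,\quad 7_o,\quad 4_e,\quad 6_e,\quad 7_e.
\]
Assume this for all marks shorter than a given piece. Two waste marks give an option of value $0$ or $2$ at an even length, where the regular value is odd. A waste mark and any other piece give a value at least $8$. So waste marks cause no hit and exclude none of $4,5,6,7$. By \eqref{dev}, the pairs of types that cause a hit, in either order, are
\begin{equation}\label{hits}
\begin{array}{ll}
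\{4_o,5_o\},\ \{4_e,7_e\}&\text{on any pair of blocks},\\
\{4_o,7_e\},\ \{5_o,6_e\},\ \{7_o,4_e\}&\text{on a forward pair},\\
\{5_o,4_e\},\ \{7_o,6_e\}&\text{on a backward pair}.
\end{array}
\end{equation}
Table~\ref{obst} lists the marks in line that can prevent a hit piece from taking a given type.

\begin{table}[ht]
\begin{tabular}{|c|l|}\hline
Type & Its deviation is excluded only by\\\hline
$4_o$ & $7_o$ (even), \ $7_e$ (odd, $0$)\\
$5_o$ & $6_e$ (odd, $0$), \ $4_e$ (odd, $2$), \ $7_o$ (dead)\\
$4_e$ & $5_o$ (odd, $0$), \ $7_o$ (odd, $2$), \ $7_e$ (even), \ $6_e$ (dead)\\
$6_e$ & $7_o$ (odd, $0$), \ $5_o$ (odd, $2$), \ $4_e$ (dead)\\
$7_e$ & $4_o$ (odd, $2$), \ $4_e$ (even)\\\hline
\end{tabular}
\medskip
\caption{Each mark is followed by its remainder: even and regular, odd with the given deviation, or dead.}\label{obst}
\end{table}

\section{Circuits}\label{circuits}

The constants in the next definition are those that the game will produce.

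\begin{definition}
A \emph{circuit} has finitely many \emph{nodes}, each holding a set of positive integers. Each node is an input of one gate, or the output of one gate, or \emph{free}. A \emph{wire} leads from an output or free node to an input or free node, and adds $5m$ to the set it carries, for a parameter $m\ge5$. An input or free node holds the union of the sets delivered to it. There are three gates.
\begin{itemize}
\item A \emph{start gate} has no input, and its output holds $\{6\}$.
\item An \emph{addition gate} has inputs holding $N_1,N_0,N_2$, and its output holds $N_1+N_0+N_2$. The input $N_0$ must receive exactly one wire, which comes from a start gate. Thus $N_0$ is a singleton.
\item An \emph{intersection gate} has inputs holding $N_1,N_2$, and its output holds $(N_1\cap(N_2+6))+10$.
\end{itemize}
\end{definition}

Cycles are allowed. Wires and gates produce only integers larger than those they use, so the set $N(\nu)$ held by each node $\nu$ is uniquely determined.

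\begin{prop}\label{circ}
There is a constant $d_0$ such that every translation by an integer $d\ge d_0$ can be performed by a circuit that begins and ends with a wire. For every conjunctive set $S$, one can compute an integer $M\geq2$ and a circuit with a free node holding $\{Ms-1:s\in S\}$.
\end{prop}

\begin{proof}
An addition gate with two inputs fed by start gates, together with its wires, translates by $12+5m$ for any $m\ge20$. Chains of one to five such gates reach every residue modulo $5$. This proves the first claim.

For the second claim, we represent each unknown $S_i$ by a free node holding $MS_i-c=\{Ms-c:s\in S_i\}$, where $M>c$ are chosen below. A similar affine encoding is used in \cite{JO3}. An addition gate produces $M(S_j+S_h)-2c+e$, where $e$ does not depend on $M$ or $c$. Two sets $MU-2c+e'$ and $MV-2c+e''$ can be translated to $MU-2c+e+6$ and $MV-2c+e$, for a large $e$. An intersection gate then gives $M(U\cap V)-2c+e+16$.

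Thus each term $U$ other than $\{1\}$ is produced in the form $MU-2c+e_U$, with $e_U$ independent of $M$ and $c$. Choose $c>d_0$ with $c-e_U\ge d_0$ for all these terms, and send each term to its unknown through a translation by $c-e_U$. Choose $M\ge c+6+d_0$, and produce each term $\{1\}$ by a start gate and a translation by $M-c-6$. The intended sets satisfy the equations of the circuit, so they are the sets it holds. A last translation by $c-1$ gives $MS-1$.
\end{proof}

\section{From Circuits to Tournaments}\label{simulation}

Fix a circuit. We choose some \emph{active} pairs of blocks $(A,B)$, each with a type and a set of lengths $L(A,B)$, and then prove that the game puts marks there. We call $A$ the \emph{row} and $B$ the \emph{column} of the pair. Most blocks are standard, and are called \emph{main} unless we say otherwise.

\subsection{The Construction}

\emph{Nodes.} Each node $\nu$ is an active pair of main blocks, of type $5_o$, with lengths $4N(\nu)-5$. These blocks are all distinct, apart from the identifications in addition gates below.

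\emph{Steps and wires.} A \emph{left step} goes from $(A,B)$ to $(A',B)$ using a link $A'\lk A$. A \emph{right step} goes from $(A,B)$ to $(A,B')$ using a link $B\lk B'$. Unless stated otherwise, a step exchanges the types $5_o$ and $7_e$ and adds $5$ to all lengths. A wire with parameter $m$ is the sequence right, left, left, right, repeated $m$ times. Every step uses a new main block, except that the last left step and the last right step use the blocks of the target node. All pairs visited are active. The lengths of the target node are the union of those delivered by its wires.

\emph{Start gates.} Let the output be $(P,Q)$, so that $L(P,Q)=\{19\}$. Add thick generators $X_1,X_2,X_3$ coupled to short blocks $Y_1,Y_2,Y_3$. Add the links $P\lk X_i$ for $i=1,2,3$, and $Y_1\lk Q$.

\emph{Addition gates.} The inputs $N_1,N_0,N_2$ are the pairs $(A,D)$, $(E,F)$, $(F,B)$, and the output is $(A,B)$. Add a standard block $K$, which is not main, with links $D\lk K\lk E$. There are three more active pairs:
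\begin{itemize}
\item $(A,K)$, of type $7_e$, reached by a right step from $(A,D)$;
\item $(K,F)$, reached by a left step from $(E,F)$, but of type $6_e$;
\item $(K,B)$, of type $4_o$, with lengths $L(K,F)+L(F,B)$.
\end{itemize}
Then $L(A,K)+L(K,B)=4(N_1+N_0+N_2)-5=L(A,B)$.

\emph{Intersection gates.} The inputs $N_1,N_2$ are $(A_0,D)$ and $(E_0,D')$, and the output is $(A_6,D'')$. Add main blocks $B,A_1,\dots,A_5,E_1,E_2,E_3$, with the links and active pairs of the two sequences of steps
\begin{gather*}
(A_0,D),\ (A_0,B),\ (A_1,B),\ \dots,\ (A_6,B),\ (A_6,D''),\\
(E_0,D'),\ (E_0,B),\ (E_1,B),\ (E_2,B),\ (E_3,B).
\end{gather*}
Add a thin generator $X$ coupled to a short block $Y$, with links $A_2\lk X$ and $Y\lk E_3$. One step drops some lengths: we set
\[
L(A_2,B)=(L(A_1,B)+5)\cap(L(E_3,B)+19).
\]
The lengths reaching the output are then $(L(A_0,D)\cap(L(E_0,D')+24))+40$, as the gate requires.

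\emph{Guards.} Add one thick generator $X_*$ coupled to a short block $Y_*$, with distinguished color $y_*$. For each main block $A$, add a standard block $\hat A$, its \emph{guard}, with links $A\lk\hat A\lk X_*$. Guards are not main. They will turn unwanted marks into waste.

\emph{Classes and heights.} Give each standard block a \emph{class} $0$ or $1$, so that the blocks of nodes have class $0$ and linked standard blocks have different classes. This is possible because every chain of links built above between blocks of nodes has even length. An active pair of type $5_o$ has equal classes, and one of type $7_e$ has classes $(0,1)$.

Give each standard block a \emph{height}. In nodes and gates, rows have height $0$ and columns have height $15$, except that in an addition gate $D,K,E$ have height $5$ and $F$ has height $10$. Along a wire, let the row height rise and the column height fall monotonically to their final values, by at most $1$ per step. This is possible since $2m\ge10$. A guard has the height of its main block. In every active pair, the column is higher than the row by at least $5$.

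\emph{Dominations.} Let $(A,B)$ be active of type $7_e$, and let $H$ range over standard blocks. The \emph{inner neighbors} of $(A,B)$ are the pairs $(H,B)$ with $A\lk H$ and the pairs $(A,H)$ with $H\lk B$. Its \emph{outer neighbors} are the pairs $(H,B)$ with $H\lk A$ and the pairs $(A,H)$ with $B\lk H$. In every neighbor, the column is higher than the row by at least $4$.

Blocks that are neither linked nor coupled are joined as follows.
\begin{itemize}
\item[(D1)] Among standard blocks the higher dominates the lower, except that $A\dom B$ when $(A,B)$ is an inner neighbor or is active of type $4_o$ or $5_o$.
\item[(D2)] Generators dominate standard and short blocks.
\item[(D3)] $Y_*$ dominates the blocks $K$. All other standard and short blocks dominate $Y_*$.
\item[(D4)] In a start gate, $\hat P\dom Y_i$ for $i=1,2,3$, and $Q\dom Y_3$. Apart from this, each $Y_i$ dominates all main blocks.
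\item[(D5)] All main blocks dominate the block $Y$ of an intersection gate.
\end{itemize}
Choose the remaining dominations arbitrarily. Finally, add idle blocks as after Definition~\ref{blocktour}; the rules above do not apply to them. The result is a block tournament $T$.

\begin{prop}\label{layout}
If two active pairs have the same row and linked columns, or the same column and linked rows, then they form a step of the construction. Every inner neighbor is forward. Every outer neighbor that is not active is backward.
\end{prop}

\begin{proof}
Let $\Gamma$ be the undirected graph of links between standard blocks. The links inside gates form a forest, guards are leaves, and wires contribute paths of length at least $10$. So every cycle of $\Gamma$ has length at least $10$.

Fix a row. The columns of its active pairs, joined by the steps in that row, form a star, possibly a single vertex. The exceptions are the rows $A$ and $K$ of an addition gate, which give two stars each. Now fix a column. The rows of its active pairs form a path with at most two edges. The exceptions are the column $B$ of an addition gate, which gives three single vertices, and the column $B$ of an intersection gate, which gives two paths with six and three edges.

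In the exceptional cases, the components are at distance at least $3$ in $\Gamma$, because any path between them follows all but at most two edges of a path contributed by a wire. Every component has diameter at most $6$. Hence, for a fixed row or column, $\Gamma$ has no further edge among these vertices, and no other vertex is adjacent to two of them. This proves the first claim. The second is part of (D1).

A neighbor obtained by changing the row has classes $(1,1)$, and one obtained by changing the column has classes $(0,0)$. Together with the previous paragraph, this shows that an inactive pair is a neighbor in at most one way. An inactive outer neighbor is therefore not an inner neighbor, and it is backward by (D1).
\end{proof}

\subsection{The Grundy Function}

A pair $(A,B)$ \emph{carries} a type at length $\ell$ if all pieces $(u,v,\ell)$ with $u\in\Row(A)$ and $v\in\Col(B)$ have that type.

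\begin{theorem}\label{sim}
Apart from waste marks, the marks of length at least $10$ in $T$ are exactly the following.
\begin{itemize}
\item[(M1)] Every active pair carries its type at each of its lengths.
\item[(M2)] If $H\lk X$ and $X$ is coupled to $Y$, then $(H,Y)$ carries at length $14$ the type $7_e$ if $X$ is thick, and $4_e$ if $X$ is thin.
\item[(M3)] If $X$ is coupled to $Y$ and $Y\lk H$, then $(u,v,14)$ has type $4_e$ for $u\in\{x_1\}\cup X^\circ$ and $v\in\Col(H)$.
\item[(M4)] For every main block $A$, the pair $(A,Y_*)$ carries $5_o$ at length $19$.
\end{itemize}
The waste marks of a given length on a pair $(A,B)$, if there are any, have as ends exactly the pairs in $\Row(A)\times\Col(B)$, and have a common value. They occur only
\begin{itemize}
\item[(W1)] when $A$ is main, $B$ is main or a guard, and their classes differ;
\item[(W2)] when $B=Y_*$, and $A$ is main, a block $K$, or a short block with an outgoing link;
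\item[(W3)] on the pair $(Y,B)$ of an intersection gate, where their lengths are exactly $L(E_3,B)+5$.
\end{itemize}
All other pieces of length at least $10$ are regular.
\end{theorem}

\begin{proof}
Assume the statement for all lengths less than $\ell$, where $\ell\ge10$. Then Proposition~\ref{background} applies, so a piece of length $\ell$ is a mark if it is hit and is regular otherwise. The list \eqref{hits} and Table~\ref{obst} apply as well. All shorter marks of odd length are on forward pairs. Hence a shorter piece of odd length on a backward pair has deviation $2$.

\medskip\noindent\textbf{Locating the hits.}
We sort the hits by the block $H$ of the color shared by the two marks, and ignore waste marks.

Suppose $H$ is a generator. The first mark is a link mark, so it ends in $\{x_1,\dots,x_4\}$. By \eqref{hits} the second mark is $(x_1,y,9)$. These hits are the pieces in (M2).

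Suppose $H$ is short. The second mark is a link mark, and the first mark ends in $y$. If the first mark has type $5_o$, we get the pieces in (M3). If it has type $7_e$, we get the output $(P,Q)$ of a start gate at length $19$.

Suppose $H$ is standard. Then no mark of type $7_o$ is involved. No mark of type $4_e$ is involved either. Indeed, a mark (M2) of type $4_e$ starts in a block $A_2$, where only link marks end. A mark (M3) ends in a block $Q$ or $E_3$, where no mark of type $7_e$ starts. Followed by a mark of type $5_o$, it gives a pair that is forward by (D2). Four cases remain.
\begin{itemize}
\item \emph{A link mark and a mark of type $7_e$.} If the latter is in (M1), the resulting pair is an outer neighbor. By Proposition~\ref{layout}, it is hit exactly when it is reached by a step. If the latter is in (M2), then $H$ is a guard or the block $P$ of a start gate. For a guard we get the pieces in (M4), which are on a forward pair by (D3). For $P$ the resulting pair is backward by (D4), so there is no hit.
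\item \emph{A mark of type $4_o$ on $(K,B)$ and a mark of type $7_e$.} The latter must be on $(A,K)$. This hits the output of the addition gate, exactly at its lengths.
\item \emph{A mark of type $6_e$ on $(K,F)$ and a mark of type $5_o$.} The latter is on $(F,B)$ or on $(F,Y_*)$. The first choice hits $(K,B)$, exactly at its lengths. The second gives no hit, by (D3).
\item \emph{Marks of types $4_o$ and $5_o$.} If the latter is in (M4), the hit is on a pair of the form (W2). Otherwise we have a link mark and a mark on an active pair. If the resulting pair is active, it is reached by a step, by Proposition~\ref{layout}. If it is inactive, it has the form (W1) or (W3). For this last claim, note that the links $D\lk K\lk E$ give only the active pairs $(A,K)$ and $(K,F)$, that no column of an active pair has a link to a generator, and that $Q$ is the row of no active pair.
\end{itemize}
Except in (M3), the hit pieces on a pair $(A,B)$ have as ends exactly $\Row(A)\times\Col(B)$. We have shown that the hit pieces are those in (M1)--(M4), together with some \emph{surplus} pieces of even length. The surplus pieces come from the last case. They are on inactive pairs, or on a pair $(A_2,B)$ at a dropped length, which also has the form (W1). On the pair in (W3) their lengths are $L(E_3,B)+5$.

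\medskip\noindent\textbf{Finding the types.}
We will use the following observation.
\begin{itemize}
\item[$(*)$] If a hit above passes through a standard block $H$, then the deviations of both of its marks are excluded.
\end{itemize}
To see this, replace the shared color by $h^+$. The first mark keeps its type, and the second piece becomes regular with deviation $0$. The original option had deviation $0$, so by \eqref{dev} the new option has the deviation of the second mark. Replacing the shared color by a color of $H^-$ gives the deviation of the first mark in the same way.

\smallskip\emph{The pieces in} (M2). The order at length $14$ is $5,4,7,6$, and the marks in line are all in Table~\ref{short}. The link mark ending in $x_4$, with remainder $(x_4,y,9)$, excludes $5$.

If $X$ is thin, then $4$ is not excluded. Indeed, the only mark of type $5_o$ in line is $(x_1,y,9)$, whose remainder is a mark, and the remainder of $(x_0,y,7)$ has deviation $0$. So the type is $4_e$.

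If $X$ is thick, then $(x,y,9)$ with $x\in X^\circ$ has a remainder of deviation $0$, and it excludes $4$. No mark of type $4_o$ in line has a remainder of deviation $2$. For a mark ending in $y$, the remainder is on $(H,X)$ and has length at least $5$. For a link mark on $(H,H')$, the remainder has length $9$ and is on $(H',Y)$, which is forward by the coupling, (D2) or (D4). So the type is $7_e$.

\smallskip\emph{The pieces in} (M3). A link mark starting in $Y^-\setminus\{y\}$ excludes $5$. The only mark of type $5_o$ in line is $(u,y,9)$, whose remainder is a mark. The only possible mark of type $7_o$ in line is $(x_1,y^+,7)$, whose remainder has deviation $0$. So $4$ is not excluded, and the type is $4_e$.

\smallskip\emph{The pieces in} (M4). Table~\ref{short} gives marks of types $4_o,5_o,7_o$ from $X_*$ to $y_*$. Their remainders are even and regular, so they exclude $7,6,4$. All marks of type $6_e$ are longer than $19$. A mark of type $4_e$ is in line only if the row is a block $A_2$. Its remainder then has length $5$ and is on $(Y,Y_*)$, so it has deviation $0$ by (D3). Hence $5$ is not excluded, and the type is $5_o$.

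\smallskip From now on we use the fact that no mark of type $7_o$ is in line with a piece on an active pair.

\smallskip\emph{Active pairs of type $5_o$.} Deviation $5$ is not excluded. Indeed, the only such pair that shares its row or column with a mark of type $6_e$ is an input $(E,F)$. It has a single length, and the mark on $(K,F)$ is longer. The only such pair in line with a mark of type $4_e$ is an output $(P,Q)$ of a start gate. There the remainder has length $5$ and is on $(P,X_1)$, so its deviation is not $2$.

On $(P,Q)$, a link mark on $(Y_1,Q)$ that does not start at the distinguished color excludes $7$. The marks (M2) on $(P,Y_2)$ and $(P,Y_3)$ exclude $4$ and $6$, since $(Y_2,Q)$ is forward and $(Y_3,Q)$ is backward. On every other pair, $(*)$ excludes $4$ and $7$. There $\ell\ge29$, and the mark (M4) in the same row excludes $6$. So the type is $5_o$.

\smallskip\emph{Active pairs of type $7_e$.} By $(*)$, deviations $4$ and $5$ are excluded. By \eqref{order}, the type is $7_e$ unless $7$ is excluded. The marks of type $4_o$ in line are link marks. Their remainders have length at least $19$, and are on inner neighbors or on pairs whose row is a generator. These pairs are forward, so these marks do not exclude $7$.

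A mark of type $4_e$ is in line only on the pair $(A_2,B)$ of an intersection gate. For a piece $(u,v,\ell)$ on this pair there is exactly one such mark, namely $(u,y,14)$. By (W3), its remainder $(y,v,\ell-14)$ is waste if $\ell-19\in L(E_3,B)$, and is regular otherwise. Hence $7$ is excluded exactly at the dropped lengths.

\smallskip\emph{The pair $(K,F)$.} By $(*)$, deviations $4$ and $5$ are excluded. The wire into $(E,F)$ ends with a right step from a pair $(E,F')$ of type $7_e$. The pair $(K,F')$ is an inactive outer neighbor of it, so it is backward. Thus the link marks on $(F',F)$ exclude $7$. No mark of type $4_e$ is in line. The only marks of type $5_o$ in line are on $(E,F)$. Their remainders have length $5$ and are on $(K,E)$, so they do not have deviation $2$. So the type is $6_e$.

\smallskip\emph{The pair $(K,B)$.} By $(*)$, deviations $5$ and $6$ are excluded. A link mark on $(K,E)$ ending in $e^+$ excludes $7$. No mark of type $7_e$ starts in $K$ or ends in $B$. So the type is $4_o$.

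\medskip\noindent\textbf{The surplus pieces are waste.}
By $(*)$, deviations $4$ and $5$ are excluded. We show that $6$ and $7$ are excluded too. Note that $\ell\ge24$.

In case (W1), the pair $(Y_*,B)$ is backward by (D3), so the mark (M4) in row $A$ excludes $6$. At a dropped length we have already seen that $7$ is excluded. Otherwise $(A,B)$ is inactive. Then $(\hat A,B)$ is not an inner neighbor, because $A\lk\hat A$ is the only link into $\hat A$. Since $B$ is higher than $A$ by at least $4$, the pair $(\hat A,B)$ is backward. The link marks on $(A,\hat A)$ therefore exclude $7$.

In case (W2), the pair $(A,X_*)$ is backward by (D2). The marks of types $4_o$ and $5_o$ from $X_*$ to $y_*$ exclude $7$ and $6$.

In case (W3), the pairs $(Y,D)$ and $(Y,E_1)$ are backward by (D5). The link marks on $(D,B)$ exclude $7$. Since $\ell-5\in L(E_3,B)$, we have $\ell-15\in L(E_1,B)$, and the marks of that length on $(E_1,B)$ exclude $6$.

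So a surplus piece $(u,v,\ell)$ on $(A,B)$ has value at least $8$. Regular pieces of even length have odd values. Hence an option of value $8$ or $10$ must consist of a dead piece and a waste mark of length $\ell-2$ on $(A,B)$. If there is no such mark of value $8$, our piece has value $8$. Otherwise all those marks have value $8$, so no option has value $10$. Playing $u$ at distance two from the first vertex gives the value $8$, and playing a color of $A^-\setminus\{u\}$ there gives $9$. The piece then has value $10$. In both cases the value does not depend on $u$ or $v$. This completes the induction.
\end{proof}

\begin{corollary}\label{read}
Let $\nu$ be a free node of a circuit. For every sufficiently large $k$, one can construct a strongly connected tournament $T$ on $k$ colors and colors $u,v$ such that $\G_T(u,v;n)=5$ for $n\in4N(\nu)+4$, and $\G_T(u,v;n)=n\bmod4$ for all other $n\ge1$. All pieces have value at most $10$.
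\end{corollary}

\begin{proof}
Add a wire from $\nu$ to a new free node, and build $T$ as above. Enlarging the base of one idle block gives any sufficiently large number of colors. The idle blocks make $T$ strongly connected.

Let $(A,B)$ be the pair reached after two steps of the new wire, and take $u\in\Row(A)$ and $v\in\Col(B)$. This pair is forward, and its blocks are distinct and not linked. Their classes are equal, so it has no waste mark. Its marks have type $5_o$ and lengths $4N(\nu)+5$. These lengths are $1$ modulo $4$, so the marks have value $5$. Every other piece on the pair has deviation $0$. The bound of $10$ follows from Proposition~\ref{background} and Theorem~\ref{sim}.
\end{proof}

\section{Periodicity and Complexity}\label{consequences}

\begin{proof}[Proof of Theorem~\ref{main}]
Apply Corollary~\ref{read} to the node holding $MS-1$ in Proposition~\ref{circ}, and put $p=4M$. The construction is effective, since the bases and the dominations of the idle blocks can be found by exhaustive search.
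\end{proof}

\begin{proof}[Proof of Corollary~\ref{hard}]
Take $T,u,v$ from Theorem~\ref{main}. As $T$ is strongly connected, it has a walk $w$ that uses every arc and ends in $u$. In $W(w,v;n)$, the painted prefix is a legal oriented coloring, and it orients every pair of colors as in $T$. So \textsc{Oriented $k$-coloring} from this position is \textsc{$T$-coloring}, and its value is $\G_T(u,v;n)$. In particular, it is a $\PP$-position exactly when $4$ divides $n$ and $n\notin pS$.

For (1), take $S$ from (F1). The multiples of $4$ that give $\N$-positions form an infinite set with unbounded gaps, so the outcomes are not ultimately periodic.

For (2), take $S$ from (F3). The map $s\mapsto ps$ reduces membership in $S$ to the outcome problem. Conversely, \eqref{rec} computes the value in time polynomial in $n$, so the problem is in EXPTIME. The last assertion holds because $\mathrm{P}\ne\mathrm{EXPTIME}$, by the time hierarchy theorem.
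\end{proof}

\begin{proof}[Proof of Corollary~\ref{undec}]
We reduce from (F2). Given a conjunctive set $S$, the set
\[
S'=\{4^i:i\ge0\}\cap(S+\{1,2,3,\dots\})
\]
is effectively conjunctive. It is empty if $S$ is empty, and otherwise consists of all large powers of $4$. The sequence that Theorem~\ref{main} gives for $S'$ is therefore ultimately periodic if and only if $S$ is empty.

For the second statement, take the free node $\nu$ holding $MS-1$ in Proposition~\ref{circ}; no wire leaves it. Join $\nu$ to itself by translations by $d_0$ and by $d_0+1$. Now $N(\nu)$ is empty if $S$ is empty, and contains all large integers otherwise. The sequence given by Corollary~\ref{read} has finitely many zeros if and only if $S$ is nonempty.
\end{proof}

\begin{open}
Our tournaments are large, and the proofs need both ends of the path to be colored.
\begin{itemize}
\item What is the least number of colors that gives an aperiodic sequence? The questions of \cite{BBD} for two colors are still unanswered.
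\item Do Corollaries~\ref{hard} and~\ref{undec} have analogues for \textsc{$T$-coloring} on entirely uncolored paths or cycles?
\item Is there a tournament whose Grundy values on directed paths are unbounded?
\end{itemize}
\end{open}

\section{Conclusions}

On a directed path, \textsc{$T$-coloring} constrains only adjacent vertices, and every move splits the position into two independent parts. We have shown that, with both ends colored, this is enough to encode every conjunctive set using Grundy values at most $10$. For all large $k$, the ruleset \textsc{Oriented $k$-coloring} therefore has no periodic solution on partially colored paths, and no algorithm polynomial in the logarithm of the length. No algorithm decides periodicity, or the existence of a last $\PP$-position, for all tournaments. A positive answer for \textsc{Oriented Blue-Red-coloring} would have to use properties of that game which general tournaments lack.

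\end{document}
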